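# A short convergence proof and a corrected iteration bound for a separable algorithm for the sum of linear ratios problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, He, Shi and Yin proposed a branch-and-bound algorithm for minimizing a sum of linear ratios with positive denominators over a polytope. We give a short, self-contained proof of their global convergence theorem for every tolerance $\epsilon\ge 0$. It rests on one inequality for the gap between the bounds, and on the fact that wide rectangles have bounded depth in the search tree. Averaging the same inequality gives an iteration bound of the form they state, with one constant redefined. A correction is necessary, since an example with two variables refutes the bound with the original constant.

**Keywords:** sum of linear ratios problem; global optimization; branch-and-bound; convergence; computational complexity

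**Mathematics Subject Classification:** 65K05, 90C26, 90C32

## 1. Introduction

Sums of linear ratios are among the basic models of fractional programming, with uses in finance [10] and computational geometry [5]. Such a sum may have local minima that are not global, and minimizing it is NP-hard [13]. Geometric applications typically involve many ratios but few variables.

We consider the problem

$$
\text{(SLRP)}:\quad
\begin{cases}
\min\ f(x)=\displaystyle\sum_{i=1}^p r_i(x),\qquad r_i(x)=\frac{N_i(x)}{D_i(x)}=\frac{d_i^\top x+c_i}{e_i^\top x+g_i},\\[2mm]
\text{s.t. } x\in\chi=\{x\in\mathbb R^n\mid Ax\le b,\ x>0\},
\end{cases}
$$

under the assumptions of [16]. The set $\chi$ is nonempty and bounded, each $D_i$ is positive on $\chi$, and each $l_j^0=\min_{x\in\chi}x_j$ is positive. Hence $\chi=\{x\mid Ax\le b,\ x\ge l^0\}$ is compact. We write $v$ for the optimal value, and call $x\in\chi$ *$\epsilon$-optimal* if $f(x)\le v+\epsilon$.

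For problems with few ratios, Benson [2] and Jiao and Liu [9] branch in a space whose dimension is governed by $p$. For problems with few variables, Kuno [11] and Kuno and Masaki [12] developed an algorithm for a related model from computer vision. Carlsson and Shi [3] combined the Charnes–Cooper transformation [4] with branching in the variable space; see also Hu [8].

Recently, Zheng et al. [16] used a relaxation that splits into $p$ linear programs. Their main theorem [16, Theorem 3.1] concerns any tolerance $\epsilon\in[0,1)$. It says that the algorithm either stops with a global solution (to within $\epsilon$, as their proof specifies), or generates feasible points whose accumulation points are global minimizers. For an infinite run, their proof obtains equality of the limiting bounds from the stopping test. That test is never met in such a run, so this case needs another argument.

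The textbook argument, described by Horst and Tuy [7], extracts an infinite nested sequence of rectangles and shows that it shrinks to a point. It then checks that the bounds agree in the limit along this sequence, and passes to the whole run by monotonicity.

In this paper we estimate the gap directly at every iteration, by inequality (3.2). The proof needs no nested sequence, no monotonicity of the lower bounds, no equivalent nonconvex problem and no general convergence theorem. We obtain two results.

- Theorem 3.1 proves the main theorem of [16] in full. It also shows that a run can be infinite only if $\epsilon=0$.
- Theorem 3.3 proves the iteration bound of [16, Theorem 3.3] with its constant $\rho$ replaced by the constant $\rho^*$ of (3.3). With $\rho$ itself the bound is false (Example 4.1).

Two of the ideas are borrowed. That the widths of the selected rectangles tend to zero is familiar from interval methods; see Ratschek [15] and Csendes and Ratz [6]. Counting the nodes of a search tree by depth is standard in Lipschitz optimization; see Munos [14] and Bachoc et al. [1]. We prove what we need of both in Lemma 3.1. What we add is their application through (3.2), the counterexample, and an averaging step. The averaging removes a factor $2$ per coordinate that appears in the proof of [16, Theorem 3.3] but not in its statement.

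Section 2 identifies the lower bound. Section 3 states the algorithm and proves the results. Section 4 gives two examples, and Section 5 concludes.

## 2. The linear relaxation and its lower bound

Let $u_j^0=\max_{x\in\chi}x_j$ and $H^0=[l^0,u^0]$, so that $\chi\subseteq H^0$. For a rectangle $H=[l,u]\subseteq H^0$, the algorithm solves the subproblems

$$
(\mathrm P_i(H)):\quad
\begin{cases}
\min\ d_i^\top s+c_iy,\\
\text{s.t. } e_i^\top s+g_iy=1,\quad yl\le s\le yu,\\
\phantom{\text{s.t. }} As\le by,\quad y>0,\quad s>0,
\end{cases}
\qquad i=1,\dots,p.
$$

The sum of their optimal values is denoted by $LB(H)$. The next lemma is the substitution of Charnes and Cooper [4].

**Lemma 2.1.** *The substitution $x=s/y$ turns $(\mathrm P_i(H))$ into the problem of minimizing $r_i$ over $\chi\cap H$.*

*Proof.* Let $(y,s)$ be feasible and $x=s/y$. Dividing the inequalities by $y$ gives $x\in\chi\cap H$. The equation reads $y=1/D_i(x)$, so the objective equals $yN_i(x)=r_i(x)$. Conversely, each $x\in\chi\cap H$ comes from the feasible pair $(1/D_i(x),\,x/D_i(x))$. □

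Thus the subproblems are feasible exactly when $H$ meets $\chi$. In that case they have optimal solutions, because $\chi\cap H$ is compact. Let $z_i(H)=s/y$ be the point obtained from the computed solution of $(\mathrm P_i(H))$. It minimizes $r_i$ over $\chi\cap H$, so

$$
LB(H)=\sum_{i=1}^p r_i(z_i(H))\le f(x)\qquad\text{for all }x\in\chi\cap H. \tag{2.1}
$$

**Remark 2.1.** Most test examples in [16] have $x\ge0$ in place of $x>0$. Our proofs apply to that setting as well, with $s\ge0$ in the subproblems.

## 3. Algorithm and its theoretical analysis

### 3.1. Branching rule

The *width* of $H=[l,u]$ is $w(H)=\max_j(u_j-l_j)$. A rectangle is divided by halving a longest edge, with ties broken arbitrarily. The rectangles generated in a run are therefore the nodes of a binary tree, whose root $H^0$ has depth $0$.

**Lemma 3.1.** *For every $\delta>0$, the number of nodes $H$ with $w(H)>\delta$ is at most*

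$$
\prod_{j=1}^n\max\Big\{\frac{2(u_j^0-l_j^0)}{\delta},\,1\Big\}-1 .
$$

*Proof.* Let $t_j\ge0$ be the least integer with $2^{-t_j}(u_j^0-l_j^0)\le\delta$, and let $T=\sum_jt_j$. If $w(H)>\delta$, then only edges longer than $\delta$ were halved on the path from $H^0$ to $H$, and $H$ still has such an edge. So edge $j$ was halved at most $t_j$ times, and strictly fewer for some $j$. Hence $H$ has depth less than $T$. A binary tree has at most $2^T-1$ such nodes, and the minimality of $t_j$ gives $2^{t_j}\le\max\{2(u_j^0-l_j^0)/\delta,1\}$. □

### 3.2. Branch-and-bound algorithm

The algorithm keeps a list of rectangles and an incumbent point of value $UB$. To *examine* a rectangle $H$, it solves the $p$ subproblems. If they are infeasible or $LB(H)>UB$, it discards $H$. Otherwise it adds $H$ to the list, and takes as the new incumbent a best point among the old one and $z_1(H),\dots,z_p(H)$.

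**Step 0.** Fix $\epsilon\ge0$. Start with an empty list, no incumbent, $UB=+\infty$ and $k=0$. Examine $H^0$.

**Step 1.** Let $x^k$ be the incumbent, and select a listed rectangle $H^k$ with the least lower bound. Put $UB_k=f(x^k)$ and $LB_k=LB(H^k)$.

**Step 2.** If $UB_k-LB_k\le\epsilon$, stop and return $x^k$.

**Step 3.** Remove $H^k$ from the list, bisect it, and examine both halves. Increase $k$ by one and go to Step 1.

This is the algorithm of [16], indexed so that $k$ counts the completed iterations, that is, the bisections.

### 3.3. Global convergence analysis

**Theorem 3.1.** *Let $\epsilon\ge0$. If the algorithm stops, it returns an $\epsilon$-optimal solution of (SLRP). If it does not stop, then $\epsilon=0$, both $LB_k$ and $UB_k$ tend to $v$, and every accumulation point of the feasible sequence $\{x^k\}$ is a global minimizer.*

*Proof.* Fix a global minimizer $x^*$. By (2.1), a rectangle containing $x^*$ has $LB(H)\le v\le UB$, so it is not discarded. If it is bisected, one of its halves contains $x^*$. Hence the list holds such a rectangle at every visit to Step 1, and

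$$
LB_k\le v\le f(x^k)=UB_k. \tag{3.1}
$$

This proves the first assertion.

Write $z_i=z_i(H^k)$. These points were compared with the incumbent when $H^k$ entered the list, so $UB_k\le f(z_h)$ for each $h$. Subtracting $LB_k=\sum_i r_i(z_i)$ gives

$$
UB_k-LB_k\le\sum_{i=1}^p\big(r_i(z_h)-r_i(z_i)\big),\qquad h=1,\dots,p. \tag{3.2}
$$

Suppose the run is infinite. No node is selected twice, so $w(H^k)\to0$ by Lemma 3.1. The points $z_1,\dots,z_p$ lie in $\chi\cap H^k$, and each $r_i$ is uniformly continuous on the compact set $\chi$. Thus (3.1) and (3.2) give $UB_k-LB_k\to0$. Since the test in Step 2 never succeeds, $\epsilon=0$. By (3.1), both $LB_k$ and $f(x^k)$ tend to $v$. As $\chi$ is closed and $f$ is continuous on it, every accumulation point of $\{x^k\}$ is feasible and has value $v$. □

### 3.4. Computational complexity analysis

To count iterations, we replace uniform continuity by a Lipschitz estimate. As in [16], let $\sigma_i=\min_{x\in\chi}D_i(x)$ and $\eta=\max_i\sigma_i^{-2}$. Define

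$$
\rho^*=\max_{i,j}\ \max_{x\in\chi}\ \big|d_{ij}D_i(x)-e_{ij}N_i(x)\big| , \tag{3.3}
$$

which can be computed from $2pn$ linear programs. For $x,z\in\chi$,

$$
r_i(x)-r_i(z)=\frac{\big(D_i(z)d_i-N_i(z)e_i\big)^\top(x-z)}{D_i(x)D_i(z)}\le\eta\rho^*\sum_{j=1}^n|x_j-z_j|. \tag{3.4}
$$

**Theorem 3.2.** *At every visit to Step 1,*

$$
UB_k-LB_k\le\tfrac12\,p\eta n\rho^*\,w(H^k).
$$

*Proof.* Let $H^k=[l,u]$, and let $z_{ij}$ be the $j$th coordinate of $z_i(H^k)$. Averaging (3.2) over $h$ and applying (3.4), we get

$$
UB_k-LB_k\le\frac{\eta\rho^*}{p}\sum_{j=1}^n\ \sum_{h,i=1}^p|z_{hj}-z_{ij}| .
$$

For fixed $j$, the inner sum is a convex function of $(z_{1j},\dots,z_{pj})\in[l_j,u_j]^p$, so its maximum is attained at a vertex. At a vertex with $a$ entries $l_j$ and $p-a$ entries $u_j$, it equals

$$
2a(p-a)(u_j-l_j)\le\tfrac12p^2w(H^k).
$$

Summing over $j$ proves the claim. □

**Theorem 3.3.** *For $\epsilon>0$, the algorithm stops with an $\epsilon$-optimal solution after at most*

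$$
\prod_{j=1}^n\max\Big\{\frac{p\eta n\rho^*}{\epsilon}(u_j^0-l_j^0),\,1\Big\}-1
$$

*iterations.*

*Proof.* If $\rho^*=0$, the algorithm stops at $k=0$ by Theorem 3.2. Otherwise the same theorem shows that every bisected rectangle has width greater than $\delta=2\epsilon/(p\eta n\rho^*)$. Lemma 3.1 with this $\delta$ gives the bound, and (3.1) gives $\epsilon$-optimality. □

**Remark 3.1.** The bound stated in [16, Theorem 3.3] is

$$
\Big\lceil\prod_{j=1}^n\max\Big\{\frac{p\eta n\rho}{\epsilon}(u_j^0-l_j^0),\,1\Big\}\Big\rceil,
\qquad \rho=\max_{i,j}|g_id_{ij}+c_ie_{ij}| . \tag{3.5}
$$

Expanding the expression in (3.3) gives

$$
d_{ij}D_i(x)-e_{ij}N_i(x)=g_id_{ij}-c_ie_{ij}+\sum_{q=1}^n(d_{ij}e_{iq}-e_{ij}d_{iq})x_q .
$$

So $\rho$ has one sign reversed and omits the last sum. Our proofs use $\rho^*$ only through (3.4). They therefore establish (3.5) exactly as stated for every instance in which (3.4) holds with $\rho$ in place of $\rho^*$.

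## 4. Numerical examples

Both examples can be checked by hand. The first shows that (3.5) fails in general, even as a bound on the time needed to find an $\epsilon$-optimal point without certifying it.

**Example 4.1.** Let $\epsilon=1/20$ and $0<\tau\le1/200$, and consider

$$
\min\ \frac{x_1+\tau}{x_2}+\frac{x_2}{x_1},\qquad\text{s.t. } x\in[1,2]^2 .
$$

Here $p=n=2$, $\eta=1$ and $\rho=\tau$. Thus $p\eta n\rho/\epsilon=80\tau<1$, and (3.5) equals $1$.

On a subrectangle $[l,u]$, the two ratios have the unique minimizers $(l_1,u_2)$ and $(u_1,l_2)$. Whichever edge is halved first, every point sampled up to the end of the first iteration is among

$$
(1,2),\quad(2,1),\quad(\tfrac32,1),\quad(\tfrac32,2),\quad(1,\tfrac32),\quad(2,\tfrac32).
$$

In each of these points, one coordinate is at least $4/3$ times the other. Hence $f(x^1)\ge\frac43+\frac34=\frac{25}{12}$. Since $v\le f(1,1)=2+\tau$,

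$$
f(x^1)-v\ge\frac1{12}-\frac1{200}>\epsilon .
$$

This contradicts (3.5). It also contradicts [16, Theorem 3.2], which predicts termination once $w(H^k)\le\epsilon/(p\eta n\rho)$, a condition that $H^0$ already satisfies. Reversing the sign in the definition of $\rho$ leaves $\rho=\tau$ unchanged. Multiplying $\rho$ by a fixed factor does not help either, because $\tau$ may be arbitrarily small.

The second example shows that the order $\epsilon^{-n}$ in Theorem 3.3 cannot be improved for this algorithm. It uses the familiar fact that optimality is hard to certify for a constant objective (see [1]).

**Example 4.2.** Let $p$ be even, $\chi=[1,2]^n$, $D_i\equiv1$ and $N_i(x)=(-1)^i(x_1+\dots+x_n)$. Then $f\equiv0$, $\eta=\rho^*=1$, and

$$
LB(H)=-\frac p2\sum_{j=1}^n(u_j-l_j).
$$

In particular, Theorem 3.2 holds with equality at $k=0$.

Let $0<\epsilon\le pn$, and suppose the algorithm stops after $k$ iterations. No rectangle is ever discarded, so the $k+1$ listed rectangles cover $\chi$. Each has lower bound at least $-\epsilon$, so its edge lengths sum to at most $2\epsilon/p$. By the arithmetic–geometric mean inequality, its volume is at most $(2\epsilon/(pn))^n$. Together with Theorem 3.3, this gives

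$$
2^{-n}\Big(\frac{pn}{\epsilon}\Big)^n\le k+1\le\Big(\frac{pn}{\epsilon}\Big)^n .
$$

## 5. Conclusions

The algorithm of [16] minimizes each ratio separately on a rectangle and evaluates the objective at the resulting points. Its gap is therefore at most the sum of the oscillations of the ratios on the feasible part of the selected rectangle. Only finitely many rectangles exceed any given positive width, and the global convergence theorem follows. Averaging over the $p$ sampled points gives the iteration bound with the corrected constant $\rho^*$, and its order in $\epsilon$ is sharp for this algorithm.
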